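# A Short Proof of the Strong Consistency of Residual-Permuted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-Permuted Sums (RPS) is a method for building exact, finite-sample confidence regions in linear regression. Szentpéteri and Csáji showed that these regions are uniformly strongly consistent. This letter gives a short, self-contained proof of their theorem under the original assumptions. The idea is to write a centered permuted sum as a sum over pairs of indices. Exchanging two values of the permutation then flips the sign of the corresponding summand, however the data depend on each other. This sign flip replaces the case analysis of the original proof. The argument also shows that one of the moment assumptions can be dropped.

## I. Introduction

A model estimated from data is much more useful if it comes with a reliable description of its uncertainty. For a confidence region, this means two things: it should contain the true parameter with the prescribed probability at every sample size, and it should shrink to that parameter as data accumulate.

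Sign-Perturbed Sums (SPS) [1] has the first property for independent, symmetric noises. The second was established for SPS in [2] and for its instrumental variable version in [3]. Kolumbán, Vajk and Schoukens [4] showed that, for exchangeable noises, permutations can take the place of random signs. Szentpéteri and Csáji [5] developed this into RPS and proved its uniform strong consistency. Theirs is the only proof we know of. The recent nonlinear extension [6] treats coverage, but not consistency.

The hard part of [5] is a strong law of large numbers (SLLN) for sums that are permuted afresh at each sample size. Its proof splits the indices into residue classes and expands a fourth power into five kinds of terms. It then estimates the probabilities of the various ways in which the permutation can bring dependent observations together.

Permuted sums have also been studied in their own right. Chatterjee [7] bounded their moments by Stein's method, which involves constructing an exchangeable pair, computing its conditional drift and solving a self-bounding inequality. Frolov [8] proved SLLNs for them under fourth moment conditions, allowing dependent entries. Dümbgen [9] used swaps within disjoint pairs to symmetrize them.

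In this letter, we obtain the required estimate from one identity, one sign flip and a crude count. The dependence structure of the data plays no role in this step. It matters only for ordinary sample means, which Kolmogorov's SLLN handles. No result of [1]–[9] is used in the proofs.

## II. Problem Setting

This section recalls the model and the assumptions of [5].

### A. Data generation

The observations satisfy

$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},$$

with random regressors $\varphi_t\in\mathbb R^d$, scalar noises $W_t$ and an unknown constant $\theta^*\in\mathbb R^d$.

### B. Assumptions

A sequence $\{X_t\}$ is called *$\ell$-independent* if each $X_t$ is independent of the family $\{X_s:|s-t|\ge\ell\}$. Fix a positive integer $\ell$ and a constant $\kappa<\infty$.

**A1.** *The sequence $\{W_t\}$ is i.i.d. and $\mathbb E[W_1^4]<\infty$.*

**A2.** *The sequence $\{\varphi_t\}$ is $\ell$-independent and $\mathbb E\|\varphi_t\|^4\le\kappa$ for all $t$.*

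In particular, the noises may have nonzero mean and may depend on the regressors.

### C. Co-regressors

The user supplies random co-regressors $\psi_t\in\mathbb R^d$ and random $d\times d$ shaping matrices $R_n$.

**A3.** *The sequence $\{\psi_t\}$ is $\ell$-independent and is independent of $\{W_t\}$. For all $t$, $\mathbb E\|\psi_t\|^4\le\kappa$ and $\mathbb E[\psi_tW_t]=0$.*

**A4.** *The regressors and co-regressors are related as follows.*

- *(a) If $|s-t|\ge\ell$, then $\psi_s$ and $\varphi_t$ are independent and $\mathbb E[\psi_s\varphi_t^{\mathrm T}]=0$.*
- *(b) If $|s-t|<\ell$, then $\mathbb E[\psi_{s,j}^4\varphi_{t,k}^4]\le\kappa$ for all $j,k\in[d]$.*
- *(c) Almost surely (a.s.), $\frac1n\sum_{t=1}^n\psi_t\varphi_t^{\mathrm T}\to V$, where $V$ is positive definite.*

**A5.** *The matrices $\{R_n\}$ are positive semidefinite, are independent of $\{W_t\}$, and converge a.s. to a positive definite matrix $R$.*

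## III. The Residual-Permuted Sums Algorithm

We now define the confidence regions and isolate the one property of the ranking that we need.

Let $p=1-q/m$, where $m>q>0$ are integers. For sample size $n$, draw independent uniform permutations $\sigma_{1,n},\dots,\sigma_{m-1,n}$ of $[n]$, independently of the data, and let $\sigma_{0,n}$ be the identity. With the residuals $\varepsilon_t(\theta)\doteq Y_t-\varphi_t^{\mathrm T}\theta$, set

$$S_i(\theta)\doteq R_n^{-1/2}\,\frac1n\sum_{t=1}^n\psi_t\,\varepsilon_{\sigma_{i,n}(t)}(\theta),\qquad i=0,\dots,m-1.$$

By A5, a.s. only finitely many $R_n$ are singular, so the convention used for those $n$ is immaterial.

Let $\mathcal R(\theta)$ be the rank of $\|S_0(\theta)\|^2$ among $\|S_0(\theta)\|^2,\dots,\|S_{m-1}(\theta)\|^2$, in increasing order and with ties broken at random. The RPS region is

$$\mathcal C_{p,n}\doteq\{\theta\in\mathbb R^d:\mathcal R(\theta)\le m-q\}.$$

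It contains $\theta^*$ with probability exactly $p$ [5, Theorem 1]. Since $q\ge1$, a parameter of rank $m$ is always rejected. Hence

$$\theta\in\mathcal C_{p,n}\ \Longrightarrow\ \|S_0(\theta)\|\le\|S_i(\theta)\|\ \text{ for some } i\in[m-1].\tag{1}$$

## IV. Strong Consistency of RPS Regions

In this section, we first show that a permuted average of products is close to the product of the averages, and then deduce consistency. We write $\bar X_n\doteq\frac1n\sum_{t=1}^nX_t$ for sample means.

### A. Permutation lemma

The inequality below is not new: it also follows, with a better constant, from [7, Proposition 1.2], where the same quantities $D_{st}$ appear. What we offer is its proof, which combines the classical pairwise formula for a sample covariance with the swap symmetry familiar from [9].

**Lemma 1.** *Let $X_1,\dots,X_n,Z_1,\dots,Z_n$ be arbitrarily dependent real random variables with $\mathbb E[X_s^4Z_t^4]\le K<\infty$ for all $s,t\in[n]$. Let $\sigma$ be a uniform permutation of $[n]$, independent of them. Then*

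$$T_n\doteq\frac1n\sum_{t=1}^nX_tZ_{\sigma(t)}-\bar X_n\bar Z_n$$

*satisfies $\mathbb E[T_n^4]\le cK/n^2$, where $c$ is an absolute constant.*

*Proof.* Let $D_{st}\doteq(X_s-X_t)(Z_{\sigma(s)}-Z_{\sigma(t)})$. Multiplying out gives $\sum_{s,t\in[n]}D_{st}=2n^2T_n$, so

$$16\,n^8\,\mathbb E[T_n^4]=\sum_{s_1,t_1,\dots,s_4,t_4\in[n]}\mathbb E\big[D_{s_1t_1}D_{s_2t_2}D_{s_3t_3}D_{s_4t_4}\big].\tag{2}$$

Each $D_{st}$ is a signed sum of four products of the form $X_aZ_{\sigma(b)}$. These have fourth moment at most $K$, as $\sigma$ is independent of the data. By the inequalities of Minkowski and Hölder, every term of (2) is at most $4^4K$ in absolute value.

Suppose that the eight indices of a term take at least seven distinct values. Then at most two of the eight positions hold a repeated value, so one of the four pairs, say $(s,t)$, consists of indices that occur only once. Exchanging the values $\sigma(s)$ and $\sigma(t)$ flips the sign of $D_{st}$ and leaves the other three factors unchanged. It also preserves the joint distribution of $\sigma$ and the data. Hence the term is zero.

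In every other term, all eight indices come from a list of six elements of $[n]$, so there are at most $6^8n^6$ such terms. Thus $16\,n^8\,\mathbb E[T_n^4]\le4^4\,6^8Kn^6$. ∎

### B. Strong consistency

Kolmogorov's SLLN [10] implies that if $\{X_t\}$ is independent and $\sup_t\mathbb E[X_t^2]<\infty$, then

$$\bar X_n-\mathbb E\bar X_n\to0\quad\text{(a.s.)}.\tag{3}$$

The same holds for $\ell$-independent sequences, since the terms in each of the $\ell$ residue classes modulo $\ell$ are mutually independent.

We can now prove [5, Theorem 2]. As in [5], we pass from fourth moments to almost sure convergence by Cantelli's argument. Step iii) is a condensed form of the closing argument of [3] and [5].

**Theorem 1.** *Under A1–A5, for every $\varepsilon>0$,*

$$\mathbb P\Big(\bigcup_{k=1}^\infty\bigcap_{n=k}^\infty\big\{\mathcal C_{p,n}\subseteq\mathcal B_\varepsilon(\theta^*)\big\}\Big)=1,$$

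*where $\mathcal B_\varepsilon(\theta^*)$ is the closed Euclidean ball of radius $\varepsilon$ around $\theta^*$.*

*Proof.* We have $S_i(\theta)=R_n^{-1/2}M_{i,n}v$, where

$$z_t\doteq\begin{bmatrix}\varphi_t\\W_t\end{bmatrix},\qquad v\doteq\begin{bmatrix}\theta^*-\theta\\1\end{bmatrix},\qquad M_{i,n}\doteq\frac1n\sum_{t=1}^n\psi_t\,z_{\sigma_{i,n}(t)}^{\mathrm T}.$$

The matrices $M_{i,n}$ do not depend on $\theta$. We begin by finding their limits.

*i) Reference sum.* By A1 and A3, the sequence $\{\psi_tW_t\}$ is $\ell$-independent, with zero means and bounded second moments. Applying (3) to its coordinates and using A4(c), we get $M_{0,n}\to[\,V\ \ 0\,]$ a.s.

*ii) Permuted sums.* Fix $i\in[m-1]$. Let $X_t$ be a fixed coordinate of $\psi_t$, and $Z_t$ a fixed coordinate of $z_t$. Then

$$\sup_{s,t}\mathbb E[X_s^4Z_t^4]<\infty,\qquad \mathbb E[X_s]\,\mathbb E[Z_t]=0\ \text{ if }|s-t|\ge\ell.\tag{4}$$

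If $Z_t$ is a coordinate of $\varphi_t$, this follows from A4(a), A4(b) and the moment bounds in A2 and A3. If $Z_t=W_t$, it follows from A1 and A3, noting that $\mathbb E[X_s]\,\mathbb E[W_t]=\mathbb E[X_sW_s]=0$.

The corresponding entry of $M_{i,n}$ is $T_n+\bar X_n\bar Z_n$, with $T_n$ as in Lemma 1 for $\sigma=\sigma_{i,n}$. The lemma gives $\mathbb E\sum_nT_n^4<\infty$, so $T_n\to0$ a.s. Since the means of $X_t$ and $Z_t$ are bounded, (3) and (4) give, a.s.,

$$\bar X_n\bar Z_n=\frac1{n^2}\sum_{s,t\in[n]}\mathbb E[X_s]\,\mathbb E[Z_t]+o(1)\to0,$$

because at most $2\ell n$ of the summands are nonzero. Hence $M_{i,n}\to0$ a.s.

*iii) Size of the region.* Let $G_0\doteq R^{-1/2}[\,V\ \ 0\,]$, and let $G_i\doteq0$ for $i\in[m-1]$. By i), ii) and A5, in the operator norm,

$$\delta_n\doteq\max_{0\le i<m}\big\|R_n^{-1/2}M_{i,n}-G_i\big\|\to0\quad\text{(a.s.)}.$$

Let $\lambda>0$ be the smallest singular value of $R^{-1/2}V$. For any $\theta\in\mathcal C_{p,n}$, choose $i$ as in (1). Then

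$$\begin{aligned}\lambda\|\theta^*-\theta\|\le\|G_0v\|&\le\|S_0(\theta)\|+\delta_n\|v\|\\&\le\|S_i(\theta)\|+\delta_n\|v\|\le2\delta_n\big(\|\theta^*-\theta\|+1\big).\end{aligned}$$

As soon as $2\delta_n<\lambda$, the whole region $\mathcal C_{p,n}$ therefore lies within distance $2\delta_n/(\lambda-2\delta_n)$ of $\theta^*$. This radius tends to zero a.s. ∎

## V. Relaxing the Moment Assumptions

The proof of the theorem of [5] is now complete. This section records a by-product. For the natural choice $\psi_t=\varphi_t$, condition A4(b) requires eighth moments of the regressors. Since Lemma 1 assumes nothing about means or dependence, it also applies to truncated variables, and this makes the condition unnecessary.

**Theorem 2.** *Theorem 1 remains true without A4(b).*

*Proof.* Condition A4(b) was used only to show that $T_n\to0$ a.s. in step ii). Keep the notation of that step, and enlarge $\kappa$ so that $\mathbb E[W_1^4]\le\kappa$. Let

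$$X_t'\doteq X_t\,\mathbb I\big(|X_t|\le t^{1/8}\big),\qquad X_t''\doteq X_t-X_t',$$

and split $T_n=T_n'+T_n''$ accordingly. Lemma 1 with $K=\kappa\sqrt n$ gives $\mathbb E[(T_n')^4]\le c\kappa n^{-3/2}$. This is summable, so $T_n'\to0$ a.s.

As $T_n''$ is a sample covariance, the Cauchy–Schwarz inequality gives

$$(T_n'')^2\le\Big(\frac1n\sum_{t=1}^n(X_t'')^2\Big)\Big(\frac1n\sum_{t=1}^nZ_t^2\Big).$$

The second factor is a.s. bounded, by (3) applied to $\{Z_t^2\}$. Moreover, $\mathbb E[(X_t'')^2]\le\kappa t^{-1/4}$, so $\sum_t(X_t'')^2/t<\infty$ a.s. By Kronecker's lemma [10], the first factor tends to zero a.s. ∎

## VI. Conclusions

We have given an elementary proof that RPS confidence regions are uniformly strongly consistent. Once a permuted sum is centered at the product of the sample means, a sign flip controls it for arbitrarily dependent data, and the classical SLLN does the rest. The proof uses the independence in A4(a) only pairwise, requires no relation between the permutations drawn at different sample sizes, and extends to the case in which A4(b) fails.
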